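# The Limits of Diagonal Curvature-Aware Zeroth-Order Descent on Random Low-Rank Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization adapts a model with forward passes alone. The recent CAZO method is motivated by a low-rank Hessian, but to save memory it draws perturbations from a *diagonal* covariance. We determine how much such a covariance can gain when the low-rank structure is unrelated to the coordinate axes. We study noiseless quadratics with a rank-$r$ Gaussian Gram Hessian of arbitrary spectrum, in dimension $d\ge C_0r$, under a sufficient-decrease condition on the learning rate. With probability 0.9, we characterize up to universal constants the number of forward passes needed to halve the loss from the worst starting point. One determinant equation gives the answer both for the best fixed diagonal covariance and for one re-chosen at every step with full knowledge of the loss. If the variances differ by a factor of at most $B$ and $r\ge2$, the largest possible speed-up over isotropic sampling is $\Theta(\min\{B^{2/3},(d/r)^2\})$. The inverse diagonal Hessian, which CAZO aims to estimate, gains at most a constant once the effective rank is three or more. An exponential function of the same diagonal is within a factor $O(\log(d/r))$ of optimal for every spectrum.

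## 1. Introduction

ZO methods avoid the memory cost of backpropagation, but they need many forward passes. A natural remedy is to perturb less along sharp directions of the loss and more along flat ones.

Zhang et al. [1] apply this idea to test-time adaptation. They observe that the Hessian is nearly low-rank and changes slowly. Their method, CAZO, samples Gaussian perturbations whose covariance is the inverse of a diagonal curvature estimate. They prove convergence assuming that the variances stay in an interval $[\beta_l,\beta_u]$.

However, low rank does not depend on the basis, while diagonality does. If the principal subspace is randomly oriented, one might expect a diagonal covariance to be useless. On the other hand, it has $d$ free parameters and only needs to act correctly on $r\ll d$ dimensions. This raises the question of how far a better curvature estimator, or even a perfect one, could improve CAZO.

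We answer this question for random low-rank quadratics and for learning rates that give sufficient decrease. Our contributions in this setting are:

- **Matching lower and upper bounds.** For every spectrum and every ratio $B=\beta_u/\beta_l$, we determine the cost of the best adaptive and the best fixed diagonal covariance, with no logarithmic gap (Theorem 1).
- **A better use of the diagonal.** Suitably scaled variances $\exp(-H_{ii}/2\omega)$ are nearly optimal. They can beat the variances $1/H_{ii}$ by a factor of order $(d/r)^{2/3}$ (Theorem 2).
- **The cost of bounded or stale covariances.** The variance bound assumed in [1] caps the speed-up at $O(B^{2/3})$. A fixed covariance computed from an outdated Hessian gains at most $O(\log d)$ when the correlation with the current one is bounded away from one (Section 6).

## 2. Related work

### 2.1. Curvature in ZO optimization

The classical analysis of Gaussian ZO descent loses a factor $d$ [2], which can be replaced by an effective rank of the Hessian [3, 4]. Peng et al. [5] prove matching oracle lower bounds over classes with a given curvature trace. Those worst-case bounds do not say what a covariance can gain on a given spectrum. Variable metric random pursuit [6] learns a dense covariance, while HiZOO [7] and CAZO [1] use a diagonal one.

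Recent work examines whether squared ZO gradients carry curvature information [8, 9]. Our lower bounds hold however the covariance is estimated. The value of rare flat directions also appears in the analysis of directional step sizes in [10].

### 2.2. Diagonal scaling and random polytopes

For positive definite matrices, scaling by the inverse diagonal gives the optimal condition number up to a factor of the dimension [11], and the optimal scaling can be computed [12]. Reweighting $d$ vectors in $\mathbb R^r$ to improve their conditioning is the subject of scalable frames [13]. Versions of our quantity $K$ in Eq. (4) are known to give convergence rates for fixed and greedy sampling [6, 14]. Our main work is to evaluate it.

The closest results concern random polytopes. For unrestricted adaptive variances, $K^{-1/2}$ is the inradius of the symmetric convex hull of $d$ normalized Gaussian vectors. The isotropic case goes back to Gluskin [15]. For general distributions, Guédon et al. [16] and Hayakawa et al. [17] show that the hull contains a body defined through quantiles of the distribution. We obtain an explicit two-sided formula for normalized Gaussians of any covariance, and also treat fixed and bounded weights. Our upper bound borrows the small-ball and VC argument of [16], and our lower bound uses Gordon's escape theorem [18].

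## 3. Preliminaries on Zeroth-Order Optimization

Consider the loss

$$\mathcal L(\theta)=\tfrac12\|A(\theta-\theta^*)\|^2,\qquad H=A^\top A,$$

where $A\in\mathbb R^{r\times d}$ has rank $r$ and columns $a_1,\dots,a_d$. Thus $H_{ii}=\|a_i\|^2$. A curvature-aware ZO step is

$$\theta_{t+1}=\theta_t-\frac{\alpha_t}{k_t}\sum_{j=1}^{k_t}\frac{\mathcal L(\theta_t+\epsilon u_j)-\mathcal L(\theta_t-\epsilon u_j)}{2\epsilon}\,u_j,\qquad u_j\overset{\rm iid}{\sim}\mathcal N(0,\Sigma_t).\tag{1}$$

It costs $2k_t$ forward passes. The difference quotient is exact on a quadratic, so the scale of $\Sigma_t$ can be absorbed into $\alpha_t$. Variances in $[\beta_l,\beta_u]$ therefore correspond to the set

$$\mathcal C_B=\{\operatorname{diag}(\sigma_1,\dots,\sigma_d):1/B\le\sigma_i\le1\},\qquad B=\beta_u/\beta_l\in[1,\infty].$$

The case $B=\infty$ allows all diagonal covariances. We write $M_\Sigma=A\Sigma A^\top$, which equals $\sum_i\sigma_ia_ia_i^\top$ for diagonal $\Sigma$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

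## 4. Methodology

### 4.1. Properties of the diagonal of a low-rank Hessian

Let the columns $a_i$ be independent $\mathcal N(0,\Lambda)$ vectors, where $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r>0)$. Put

$$\tau=\operatorname{tr}\Lambda,\qquad F(x)=\det(I+\Lambda/x)^{1/2},\qquad R=\log(ed/r).$$

**A few coordinates avoid the sharp directions.** Suppose we keep coordinate $i$ with probability $\exp(-H_{ii}/2x)$. A Gaussian integral shows that the expected fraction kept is $1/F(x)$. The kept columns are again Gaussian, with variances $\lambda_jx/(\lambda_j+x)$. Selection thus clips the spectrum at level $x$.

**Two constraints limit the clipping.** About $r$ coordinates must survive in order to span $\mathbb R^r$. The survivors, whose variances are at most $B$ times larger, must also outweigh the other coordinates. This motivates defining $\mu>0$ by

$$\boxed{\ \det(I+\Lambda/\mu)^{1/2}=e\cdot\min\Big\{\frac dr,\ \frac{B\mu}{\tau}\Big\}.\ }\tag{2}$$

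The solution exists and is unique, because the left side decreases from $\infty$ to $1$ while the right side is nondecreasing and tends to $ed/r$. We also set

$$s=\sum_{j=1}^r\frac{\lambda_j}{\lambda_j+\mu}.$$

Lemma 2 shows that $1/2\le s\le\min\{r,2R\}$.

### 4.2. ZO descent with an exponential covariance

The selection probabilities can serve directly as variances.

> **Algorithm 1.** Input: $\operatorname{diag}(H)$, $B$, and $\omega=2C_0\mu$, with $C_0$ as in Assumption 1.
> 1. Set $\sigma_i=\max\{1/B,\exp(-H_{ii}/2\omega)\}$ and $\Sigma_{\exp}=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$.
> 2. Set $\alpha=1/(3\sum_i\sigma_iH_{ii})$.
> 3. Repeat step (1) with $\Sigma_t=\Sigma_{\exp}$, $\alpha_t=\alpha$ and $k_t=1$.

Like CAZO, this uses $O(d)$ memory. We treat the inputs as given, since our aim is to measure what ideal curvature information is worth.

## 5. Convergence analysis

**Assumption 1 (Random low-rank Hessian).** The columns of $A$ are independent $\mathcal N(0,\Lambda)$ vectors, and $d\ge C_0r$ for a sufficiently large universal constant $C_0$.

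The eigenvectors of $H$ are then uniformly random. With high probability, its nonzero eigenvalues are within a constant factor of $d\lambda_1,\dots,d\lambda_r$.

**Assumption 2 (Sufficient decrease).** The triple $(\Sigma_t,\alpha_t,k_t)$, with $\alpha_t\ge0$, is chosen before the perturbations of step $t$ are drawn. It may depend on $A$, $\theta^*$ and the whole history. It satisfies

$$\mathbb E_t\,\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac{\alpha_t}{2}\nabla\mathcal L(\theta_t)^\top\Sigma_t\nabla\mathcal L(\theta_t).\tag{3}$$

Condition (3) says that $\alpha_t$ does not exceed the learning rate that minimizes the expected next loss. It holds whenever $\alpha_t\operatorname{tr}(\Sigma_tH)\le1/3$. In particular, it covers CAZO under the variance bounds and learning rate of [1, Theorem 1], for horizons $T\ge\beta_l^2$.

For a set $\mathcal C$ of covariances, let $N(\mathcal C)$ be the smallest budget of forward passes such that, from every $\theta_0$, some rule satisfying Assumption 2 with $\Sigma_t\in\mathcal C$ ends with expected loss at most $\mathcal L(\theta_0)/2$. We compare

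$$N_{\rm ad}=N(\mathcal C_B),\qquad N_{\rm fix}=\min_{\Sigma\in\mathcal C_B}N(\{\Sigma\}),\qquad N_{\rm iso}=N(\{I\}).$$

We first reduce these costs to a geometric quantity.

**Lemma 1 (Cost of a set of covariances).** *Let $A$ have rank $r$, and let $\mathcal C$ be $\mathcal C_B$ or a single covariance. Define*

$$K(\mathcal C)=\max_{\|v\|=1}\ \min_{\Sigma\in\mathcal C}\ \frac{\operatorname{tr}M_\Sigma}{v^\top M_\Sigma v},\tag{4}$$

*where a ratio with zero denominator is $\infty$. Then $K(\mathcal C)/3\le N(\mathcal C)\le7K(\mathcal C)$.*

The main theorem follows by evaluating $K$.

**Theorem 1 (Optimal cost of diagonal covariances).** *Fix any $\Lambda$ and $B\in[1,\infty]$. Under Assumptions 1 and 2, with probability at least $0.9$ over $A$,*

$$N_{\rm iso}\asymp\frac{\tau}{\lambda_r},\qquad N_{\rm ad}\asymp1+\frac{\mu}{\lambda_r},\qquad N_{\rm fix}\asymp\sum_{j=r-\lceil s\rceil+1}^{r}\Big(1+\frac{\mu}{\lambda_j}\Big).$$

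*The same conclusion holds if $d\ge C_0r$ and $H$ has nonzero eigenvalues exactly $\lambda_1,\dots,\lambda_r$ with uniformly random eigenvectors.*

Perfect diagonal adaptation therefore replaces the trace $\tau$ by $\lambda_r+\mu$, and can do no better. Updating the covariance online gains at most a factor $O(s)=O(R)$ over choosing it once.

**Theorem 2 (Exponential versus inverse diagonal).** *Under Assumptions 1 and 2, with probability at least $0.9$, both of the following hold.*

1. *$N(\{\Sigma_{\exp}\})\lesssim s(1+\mu/\lambda_r)\lesssim R\,N_{\rm ad}$.*
2. *If the effective rank $\tau/\lambda_1$ is at least $3$, then $N(\{\operatorname{diag}(H)^{-1}\})\gtrsim\tau/\lambda_r$.*

All proofs are in the supplementary material.

## 6. Examples

### 6.1. Main results

Table 1 evaluates Theorem 1 on four spectra. Exponential decay is the type of spectrum reported in [1].

**Table 1.** Optimal speed-up over isotropic sampling for $B=\infty$ and $r\ge3R$, where $R=\log(ed/r)$. Constants may depend on $a$ and $m$.

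| Spectrum | Best fixed | Best adaptive |
|---|---|---|
| $\lambda_j=1$ | $1$ | $R$ |
| $\lambda_j=j^{-a}$, $a>1$ | $R^{a-1}$ | $R^{a}$ |
| $\lambda_j=e^{-j}$ | $e^{2\sqrt R}$ | $e^{2\sqrt R}$ |
| $m<r$ eigenvalues $\kappa\to\infty$, the rest $1$ | $(d/r)^{2/m}$ | $(d/r)^{2/m}$ |

**A polynomial separation.** Let $r\ge4$ and $B=\infty$. Take three eigenvalues equal to $r(d/r)^{2/3}$ and the rest equal to $1$. Then $F(2r)\le e^{1/4}d/r$, so $\mu\le2r$ and $s(1+\mu)\le3(1+\mu)+r\lesssim r$.

By Theorem 2, Algorithm 1 needs $O(r)$ forward passes, whereas the exact inverse diagonal needs $\Omega(r(d/r)^{2/3})$. Every fixed covariance, even a dense one, has $K\ge r$. On this example a diagonal covariance therefore matches the Newton covariance $H^{+}$ up to a constant.

### 6.2. Effect of each restriction

**Effect of the variance range.** Only the ratio $\beta_u/\beta_l$ affects the cost. The criterion $\beta_l^2>\beta_u$ suggested in [1] is not scale invariant. It arises from a fourth-moment bound in which $\beta_u$ should read $\beta_u^2$. The sharp dependence in our setting is as follows.

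**Corollary 1.** *On the event of Theorem 1, with $r_{\rm eff}=\tau/\lambda_1$,*

$$\frac{N_{\rm iso}}{N_{\rm ad}}\lesssim\min\Big\{B^{2/3},\ r_{\rm eff}\big(e^{2R/r_{\rm eff}}-1\big)\Big\}\lesssim\min\big\{B^{2/3},(d/r)^2\big\}.$$

*For $r\ge2$, the spectrum $(\kappa,1,\dots,1)$ with large $\kappa$ attains the last bound up to a constant.*

In particular, the speed-up is $O(R)$ whenever $r_{\rm eff}\ge R$.

**Effect of Hessian drift.** Large gains rely on a few unusually flat coordinates, and drift changes which coordinates these are.

**Proposition 1.** *Under Assumptions 1 and 2, let $\Sigma\ne0$ be any diagonal covariance computed from $A$. Build the loss from $\rho A+\sqrt{1-\rho^2}\,A'$, where $A'$ is an independent copy of $A$ and $0\le\rho<1$. With probability at least $0.9$,*

$$N(\{\Sigma\})\gtrsim\frac{1-\rho^2}{\log(20d)}\cdot\frac{\tau}{\lambda_r}.$$

## 7. Conclusion

On random low-rank quadratics, Eq. (2) determines what a diagonal covariance can contribute to ZO descent. The gain can be polynomial in $d/r$. Reaching it requires a small effective rank, a wide range of variances and current curvature information, and inverting the diagonal can miss it entirely.

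Our lower bounds concern update (1) under Assumption 2, from the worst starting point. They do not cover momentum, line search along sampled directions, or steps that increase the expected loss. Our upper bounds assume exact low rank and no data noise, and do not count the cost of estimating curvature.

## References

[1] J. Zhang, S. Yin, P. Liu, R. Ying, F. Wen. Curvature-aware zeroth-order optimization for memory-efficient test-time adaptation. arXiv:2608.12279, 2026.

[2] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[3] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[4] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

[5] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

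[6] S. Stich, C. Müller, B. Gärtner. Variable metric random pursuit. *Math. Program.*, 2016.

[7] Y. Zhao et al. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. *ICLR*, 2025.

[8] H. Dbouk, N. Gazagnadou, M. Reisser, C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

[9] A. Balsubramani. Exact information accounting for SGD methods. arXiv:2610.00446, 2026.

[10] GaNsZO: Gauss-Newton step-sized zeroth-order optimization for memory-efficient LLM fine-tuning. arXiv:2612.07143, 2026.

[11] A. van der Sluis. Condition numbers and equilibration of matrices. *Numer. Math.*, 1969.

[12] Z. Qu, W. Gao, O. Hinder, Y. Ye, Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

[13] G. Kutyniok, K. Okoudjou, F. Philipp, E. Tuley. Scalable frames. *Linear Algebra Appl.*, 2013.

[14] R. Gower, D. Molitor, J. Moorman, D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.

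[15] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.*, 1989.

[16] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

[17] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Relat. Fields*, 2023.

[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Supplementary Material

Write $a_i=\Lambda^{1/2}g_i$, where the entries $g_{ij}$ are independent standard Gaussians. We use three published facts.

- **(F1)** [19, §7.3] An $n\times r$ standard Gaussian matrix with $n\ge r$ has expected norm at most $\sqrt n+\sqrt r$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt r+t$ of $\sqrt n$.
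- **(F2)** [18] Let $G$ be an $n\times d$ standard Gaussian matrix. Let $\mathcal T$ be a closed set of unit vectors with Gaussian width $w(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle$. With probability at least $1-e^{-t^2/2}$, we have $\min_{y\in\mathcal T}\|Gy\|\ge n/\sqrt{n+1}-w(\mathcal T)-t$.
- **(F3)** [19, Theorem 8.3.23] For a class of sets of VC dimension at most $D$, where $D\ge1$, and $n$ i.i.d. samples, the expected largest difference between empirical and true probabilities is $O(\sqrt{D/n})$.

Chebyshev's inequality also gives

$$\Pr\Big(d\tau/2\le\sum_i\|a_i\|^2\le2d\tau\Big)\ge1-8/d.\tag{5}$$

## A. Proof of Lemma 1

Let $z_t=A(\theta_t-\theta^*)$ and $P_t=\alpha_tM_{\Sigma_t}$. Step (1) reads

$$z_{t+1}=z_t-\frac1{k_t}\sum_j\xi_j\xi_j^\top z_t,\qquad\xi_j\sim\mathcal N(0,P_t).$$

Hence $\mathbb E_tz_{t+1}=z_t-P_tz_t$. The Gaussian fourth-moment formula gives

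$$\mathbb E_t\|z_{t+1}\|^2=\|z_t\|^2-\Big(2-\frac{\operatorname{tr}P_t}{k_t}\Big)z_t^\top P_tz_t+\Big(1+\frac1{k_t}\Big)\|P_tz_t\|^2.\tag{6}$$

Condition (3) is equivalent to

$$\mathbb E_t\|z_{t+1}\|^2\le\|z_t\|^2-z_t^\top P_tz_t.\tag{7}$$

Since $\|Pz\|^2\le\operatorname{tr}P\cdot z^\top Pz$, it holds when $\operatorname{tr}P_t\le1/3$. Conversely, (6) and (7) force $\operatorname{tr}P_t\le k_t$ unless $P_tz_t=0$.

**Upper bound.** Take $k_t=1$, choose the minimizer in (4) for $v=z_t/\|z_t\|$, and scale so that $\operatorname{tr}P_t=1/3$. By (7), each step multiplies the expected loss by at most $1-1/(3K)$. Since $K\ge1$, a budget of $2\lceil3K\log2\rceil\le7K$ suffices.

**Lower bound.** Start from $z_0=v$, the maximizer in (4). Suppose a rule halves the expected loss with $\sum_tk_t\le n$ on every run. Set $P_t=0$ and $k_t=0$ after it stops, and put $y^2=\mathbb E\|z_n\|^2\le1/2$ with $y\ge0$.

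Whenever $P_tz_t\ne0$, we have $v^\top P_tv\le\operatorname{tr}P_t/K\le k_t/K$. Two applications of Cauchy–Schwarz, followed by telescoping (7), give

$$1-y\le1-\mathbb E\langle v,z_n\rangle=\mathbb E\sum_tv^\top P_tz_t\le\sqrt{\frac nK}\Big(\mathbb E\sum_tz_t^\top P_tz_t\Big)^{1/2}\le\sqrt{\frac nK(1-y^2)}.$$

Thus $n\ge K(1-y)/(1+y)\ge K/6$, and the budget $2n$ is at least $K/3$. ∎

## B. The determinant equation

Let $F_m(x)=\prod_{j\le m}(1+\lambda_j/x)^{1/2}$, and recall that $\omega=2C_0\mu$.

**Lemma 2.**

*(a) $1/2\le s\le\min\{r,2R\}$. In particular, $\lceil s\rceil\le2s$.*

*(b) If $r/2\le m<r$, $\lambda_{m+1}\le\mu$ and $C\ge1$, then $F_m(\mu/C)\ge(C^{1/4}/e)^sF(\mu)$.*

*(c) The number $\bar n=d/F(\omega)$ satisfies $\bar n\ge e^{s/4}\max\{\sqrt{C_0}\,r/5,\ d\tau/(eB\mu)\}$.*

*Proof.* Put $p_j=\lambda_j/(\lambda_j+\mu)$. Then $s=\sum_jp_j$ and $F(\mu)^{-2}=\prod_j(1-p_j)$.

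(a) We claim that $F(\mu)^2\ge2$. This is clear if $F(\mu)=ed/r$. Otherwise $F(\mu)^2\ge1+\tau/\mu\ge1+e/F(\mu)$, which is impossible when $F(\mu)^2<2$. Therefore

$$1/2\le1-F(\mu)^{-2}\le s\le2\log F(\mu)\le2R.$$

The bound $s\le r$ is immediate.

(b) Convexity of $p\mapsto C^p$ gives

$$\frac{1+C\lambda_j/\mu}{1+\lambda_j/\mu}=1+(C-1)p_j\ge C^{p_j}.$$

Since $\sum_{j\le m}p_j\ge s/2$, we obtain $F_m(\mu/C)\ge C^{s/4}F_m(\mu)$. For $j>m$ we have $\log(1+\lambda_j/\mu)\le\lambda_j/\mu\le2p_j$, so $F_m(\mu)\ge e^{-s}F(\mu)$.

(c) We have

$$F(\omega)\le F(2\mu)=F(\mu)\prod_j(1-p_j/2)^{1/2}\le e^{-s/4}F(\mu).$$

Together with (2), this gives the second term of the maximum.

Next, $F(x)^2-1$ is a polynomial in $1/x$ with nonnegative coefficients and no constant term. Hence $F(\omega)\le1+F(2\mu)/\sqrt{C_0}$. By (a),

$$r/d\le\min\{1/C_0,\ e^{1-s/2}\}\le\sqrt{e/C_0}\,e^{-s/4}.$$

It follows that $r/\bar n\le(\sqrt e+e)e^{-s/4}/\sqrt{C_0}$, which gives the first term. ∎

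## C. The lower bounds in Theorem 1

We construct directions in which all admissible covariances are slow at once.

**Lemma 3.** *Let $1\le\ell\le\min\{\lceil s\rceil,r/2\}$ be an integer with $\lambda_{r-\ell+1}\le\mu$, and let $J=\{r-\ell+1,\dots,r\}$. With probability at least $0.97$, there is $V\in\mathbb R^{r\times\ell}$ whose rows indexed by $J$ form $\operatorname{diag}(\lambda_j^{-1/2})_{j\in J}$ and which satisfies*

$$\mu\operatorname{tr}(V^\top M_\Sigma V)\lesssim\operatorname{tr}M_\Sigma\qquad\text{for all }\Sigma\in\mathcal C_B.$$

*Proof.* Let $C_1$ be a large universal constant. Put $x=\mu/(2C_1)$ and $\delta=2e/C_1^{1/4}$. In each case below we choose an index $m\le r-\ell$ satisfying the hypotheses of Lemma 2(b), and set

$$\gamma_i=(g_{ij})_{j\in J},\qquad h_i=\Big(\frac1x\sum_{j\le m}\lambda_jg_{ij}^2\Big)^{1/2},\qquad Z=\sum_i(\|\gamma_i\|^2-h_i^2)_+.$$

Then $xh_i^2\le\|a_i\|^2$, and $h_i$ is independent of $\gamma_i$. Gaussian integrals give

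$$\Pr(\|\gamma_i\|^2>u)\le2^{\ell/2}e^{-u/4}\le2^se^{-u/4},\qquad\mathbb Ee^{-h_i^2/4}=1/F_m(\mu/C_1).$$

Using Lemma 2(b), and integrating the tail for the second bound, we get

$$\Pr(\|\gamma_i\|>h_i)\le\frac{\delta^s}{F(\mu)},\qquad\mathbb EZ\le\frac{4d\,\delta^s}{F(\mu)}.\tag{8}$$

Since $s\ge1/2$, a large $C_1$ makes both $\delta^s$ and $s\delta^s$ as small as we wish, uniformly in $s$.

**Case 1: $F(\mu)=eB\mu/\tau$.** Take $m=r-\ell$ and let $V$ vanish outside the rows $J$, so that $V^\top a_i=\gamma_i$. By (8), $x\,\mathbb EZ\le\delta^sd\tau/B$. Markov's inequality and (5) show that, with probability at least $0.98$,

$$xZ\le\frac{d\tau}{2B}\le\operatorname{tr}M_\Sigma\qquad\text{for all }\Sigma\in\mathcal C_B.$$

On this event,

$$x\operatorname{tr}(V^\top M_\Sigma V)=x\sum_i\sigma_i\|\gamma_i\|^2\le x\sum_i\sigma_ih_i^2+xZ\le2\operatorname{tr}M_\Sigma.$$

**Case 2: $F(\mu)=ed/r$ and $r\le1000s$.** Take the same $m$ and $V$. By (8), the probability that $\|\gamma_i\|>h_i$ for some $i$ is at most $r\delta^s\le1000s\delta^s\le0.01$. Outside this event, $x\operatorname{tr}(V^\top M_\Sigma V)\le\operatorname{tr}M_\Sigma$.

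**Case 3: $F(\mu)=ed/r$ and $r>1000s$.** Now many columns may have $\|\gamma_i\|>h_i$. We correct them using the middle coordinates.

Take $m=\lceil r/2\rceil$. At most $2s$ eigenvalues exceed $\mu$, so $\lambda_{m+1}\le\mu$. Since $r>500$ and $\ell\le2s$, the number $n=r-m-\ell$ is at least $r/3$. Let $G$ be the $n\times d$ matrix with columns $(g_{ij})_{m<j\le r-\ell}$, and let $\Gamma$ have columns $\gamma_i$. The objects $h$, $\Gamma$ and $G$ are independent.

By (8), $\mathbb EZ\le5n\delta^s$. With probability at least $0.98$, both $Z\le n/16$ and $\mathbb E[Z\mid h]\le n/16$. For any $Y\in\mathbb R^{\ell\times d}$ with columns $Y_i$, Cauchy–Schwarz and $(\|\gamma_i\|-h_i)_+^2\le(\|\gamma_i\|^2-h_i^2)_+$ give

$$\langle\Gamma,Y\rangle\le\sum_ih_i\|Y_i\|+\sqrt Z\,\|Y\|_F.\tag{9}$$

Consider the set

$$\mathcal T=\Big\{y\in\mathbb R^d:\|y\|=1,\ \sum_ih_i|y_i|\le\sqrt n/4\Big\}.$$

Apply (9) to matrices whose only nonzero row is the first, and average over $\Gamma$ with $h$ fixed. This shows that $w(\mathcal T)\le\sqrt n/2$, unless $\mathcal T$ is empty. By (F2) with $t=\sqrt n/4$, the kernel of $G$ misses $\mathcal T$ with probability at least $1-e^{-n/32}\ge0.99$. In that event,

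$$\|y\|\le\frac4{\sqrt n}\sum_ih_i|y_i|\qquad\text{for all }y\in\ker G.$$

Let $\mathcal Y$ be the space of $\ell\times d$ matrices whose rows lie in $\ker G$. For $Y\in\mathcal Y$, apply the last inequality to $y=Y^\top\xi$ with $\xi\sim\mathcal N(0,I_\ell)$, and take $L^2$ norms in $\xi$. Minkowski's inequality gives $\|Y\|_F\le(4/\sqrt n)\sum_ih_i\|Y_i\|$. With (9), we obtain

$$\langle\Gamma,Y\rangle\le2\sum_ih_i\|Y_i\|\qquad\text{for all }Y\in\mathcal Y.$$

By Hahn–Banach, this functional on $\mathcal Y$ extends to all matrices with the same bound. The extension is represented by a matrix $\Gamma'$ whose columns satisfy $\|\gamma_i'\|\le2h_i$. Since $\Gamma'-\Gamma$ annihilates $\mathcal Y$, we have $\Gamma'=\Gamma+WG$ for some $W\in\mathbb R^{\ell\times n}$.

For $m<j\le r-\ell$, let row $j$ of $V$ be $\lambda_j^{-1/2}$ times the transpose of the corresponding column of $W$. Let the first $m$ rows vanish. Then $V^\top a_i=\gamma_i'$, and so $x\operatorname{tr}(V^\top M_\Sigma V)\le4\operatorname{tr}M_\Sigma$. ∎

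**Deduction of the lower bounds.** We always have $K(\mathcal C_B)\ge1$ and

$$K(\{\Sigma\})=\frac{\operatorname{tr}M_\Sigma}{\lambda_{\min}(M_\Sigma)}\ge r.$$

These bounds suffice if $\mu\le\lambda_r$. That includes the case $r=1$, because $s\ge1/2$.

Otherwise, put $q=\lceil s\rceil$ and $q'=\min\{q,\lfloor r/2\rfloor\}\ge q/3$. Let $\ell\ge1$ count those of the last $q'$ eigenvalues that are at most $\mu$, and apply Lemma 3. The last column of $V$ has squared norm at least $1/\lambda_r$, so $K(\mathcal C_B)\gtrsim\mu/\lambda_r$.

Since $\lambda_{\min}(M_\Sigma)\|V\|_F^2\le\operatorname{tr}(V^\top M_\Sigma V)$, every $\Sigma\in\mathcal C_B$ also has $K(\{\Sigma\})\gtrsim\sum_{j\in J}\mu/\lambda_j$. The terms $1+\mu/\lambda_j$ are nondecreasing in $j$, so

$$\sum_{j>r-q}\Big(1+\frac\mu{\lambda_j}\Big)\le3\sum_{j>r-q'}\Big(1+\frac\mu{\lambda_j}\Big)\le3\Big(r+\sum_{j\in J}\frac\mu{\lambda_j}\Big)\lesssim K(\{\Sigma\}).$$

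Lemma 1 converts both bounds into bounds on forward passes. ∎

## D. The upper bounds in Theorem 1

Let $\tilde\Lambda=(\Lambda^{-1}+I/\omega)^{-1}$, with diagonal entries $\tilde\lambda_j$. Then

$$\tilde\lambda_j\le\omega,\qquad\operatorname{tr}\tilde\Lambda\le\omega s,\qquad\mu/\tilde\lambda_j\le1+\mu/\lambda_j.\tag{10}$$

**Lemma 4.** *There is a universal $c>0$ such that, with probability at least $0.96$, both statements hold.*

*(a) For every $v\ne0$, some nonzero $\Sigma\in\mathcal C_B$ satisfies $v^\top M_\Sigma v\ge(c/\mu)\operatorname{tr}M_\Sigma\cdot v^\top\tilde\Lambda v$.*

*(b) For $\Sigma=\Sigma_{\exp}$, we have $M_\Sigma\succeq\frac{c}{\mu s}\operatorname{tr}M_\Sigma\cdot\tilde\Lambda$.*

*Proof.* Given $A$, keep each column independently with probability $\exp(-\|a_i\|^2/2\omega)$. The number $n$ of kept columns is binomial with mean $\bar n$. Conditionally on the set of kept indices, those columns are $a_i=\tilde\Lambda^{1/2}b_i$ with independent $b_i\sim\mathcal N(0,I_r)$.

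For unit vectors $w$, define

$$S_w=\big\{b:\langle w,b\rangle\ge\sqrt{s/8},\ \ b^\top\tilde\Lambda b\le30\omega s\big\}.$$

A standard Gaussian exceeds $t\ge0$ with probability at least $(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-t^2}/7$. By (10), the second condition fails with probability at most

$$e^{-7.5s}\,\mathbb Ee^{b^\top\tilde\Lambda b/4\omega}=e^{-7.5s}\prod_j(1-\tilde\lambda_j/2\omega)^{-1/2}\le e^{-7s}.$$

Since $s\ge1/2$, every $S_w$ has probability at least $e^{-s/8}/14$.

These sets are half-spaces intersected with one fixed set, so their VC dimension is at most $r+1$. If $n\ge\bar n/2$, Lemma 2(c) bounds the expected deviation in (F3) by $O(C_0^{-1/4}e^{-s/8})$. For large $C_0$, Chebyshev's and Markov's inequalities and (F1) therefore give an event $\mathcal E$, of probability at least $0.99$, on which:

- $n\ge\bar n/2$ and $\sum_{i\le d}\|a_i\|^2\le2d\tau$;
- every $S_w$ contains at least $\bar ne^{-s/8}/56$ of the $b_i$;
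- $\sum_{i\text{ kept}}a_ia_i^\top\succeq(\bar n/8)\tilde\Lambda$.

(a) Work on $\mathcal E$. Let $w=\tilde\Lambda^{1/2}v/\|\tilde\Lambda^{1/2}v\|$, and let $\mathcal I$ be the set of kept indices with $b_i\in S_w$. This set is nonempty, and $|\mathcal I|\ge d\tau/(56eB\mu)$ by Lemma 2(c). Put $\sigma_i=1$ on $\mathcal I$ and $\sigma_i=1/B$ elsewhere. Then

$$v^\top M_\Sigma v\ge\frac{s|\mathcal I|}8\,v^\top\tilde\Lambda v,\qquad\operatorname{tr}M_\Sigma\le30\omega s|\mathcal I|+\frac{2d\tau}B\lesssim\mu s|\mathcal I|.$$

(b) By Markov's inequality, $\Pr(\mathcal E\mid A)\ge1/2$ with probability at least $0.98$. For such $A$,

$$M_{\Sigma_{\exp}}\succeq\mathbb E\Big[\sum_{i\text{ kept}}a_ia_i^\top\ \Big|\ A\Big]\succeq\frac{\bar n}{16}\tilde\Lambda.$$

Lemma 2(c) and (10) also give

$$\mathbb E\operatorname{tr}M_{\Sigma_{\exp}}\le d\tau/B+\bar n\operatorname{tr}\tilde\Lambda\lesssim\bar n\mu s.$$

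The trace is at most $100$ times its mean with probability at least $0.99$. ∎

**Adaptive covariance.** Lemma 4(a) and (10) give $K(\mathcal C_B)\lesssim\mu/\tilde\lambda_r\le1+\mu/\lambda_r$.

**Fixed covariance.** The set $\mathcal M=\{M_\Sigma/\operatorname{tr}M_\Sigma:0\ne\Sigma\in\mathcal C_B\}$ is the trace-one section of a polyhedral cone of positive semidefinite matrices. It is therefore convex and compact. The minimax theorem gives

$$\max_{M\in\mathcal M}\lambda_{\min}(M)=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_{M\in\mathcal M}\operatorname{tr}(XM).$$

Fix $X$ and put $Y=\tilde\Lambda^{1/2}X\tilde\Lambda^{1/2}$. Let $w$ be a top unit eigenvector of $Y$ and let $v=\tilde\Lambda^{-1/2}w$, so that $X\succeq\|Y\|vv^\top$. The two parts of Lemma 4 give

$$\max_{M\in\mathcal M}\operatorname{tr}(XM)\ge\frac c\mu\max\Big\{\|Y\|,\ \frac{\operatorname{tr}Y}s\Big\}.$$

Let $D=\sum_{j>r-\lceil s\rceil}1/\tilde\lambda_j$. Every index outside this sum has $1/\tilde\lambda_j\le D/s$. Hence

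$$1=\operatorname{tr}X=\sum_j\frac{Y_{jj}}{\tilde\lambda_j}\le D\Big(\|Y\|+\frac{\operatorname{tr}Y}s\Big).$$

The minimax value is thus at least $c/(2\mu D)$, so some $\Sigma\in\mathcal C_B$ has $K(\{\Sigma\})\lesssim\mu D$. By (10), this is the claimed bound.

**Isotropic covariance.** By (F1), $(d/4)\Lambda\preceq AA^\top\preceq4d\Lambda$ with probability at least $0.99$. Then $K(\{I\})\asymp\tau/\lambda_r$.

**Prescribed spectrum.** Apply Gram–Schmidt to the rows of $\Lambda^{-1/2}A$. This gives $\Lambda^{-1/2}A=TU$, where $U$ has uniformly random orthonormal rows and $T$ is lower triangular. The entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{d-j+1}$ and standard Gaussians below the diagonal. Thus $A=S\Lambda^{1/2}U$ with $S=\Lambda^{1/2}T\Lambda^{-1/2}$.

For $l<j$, the entry $S_{jl}$ has variance $\lambda_j/\lambda_l\le1$. Adding independent centered Gaussians turns the strictly lower triangular part of $S$ into a standard Gaussian matrix. By Jensen's inequality and (F1), that part has expected norm at most $2\sqrt r$. By Chebyshev's inequality, all $T_{jj}^2$ lie in $[d/2,2d]$ except with probability $O(r/d)$.

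For large $C_0$, the singular values of $S$ therefore lie in $[\sqrt d/2,2\sqrt d]$ with probability at least $0.99$. By (4), replacing $A$ with $\Lambda^{1/2}U$ then changes every $K(\mathcal C)$ by a factor of at most $16$.

The failure probabilities in Sections C and D sum to at most $0.09$. With Lemma 1, this proves Theorem 1. ∎

## E. Proof of Theorem 2

Lemma 4(b) and (10) give $K(\{\Sigma_{\exp}\})\lesssim s(1+\mu/\lambda_r)$. Part 1 follows from Lemma 1, the bound $s\le2R$, and Section C.

For part 2, let $M=\sum_ia_ia_i^\top/\|a_i\|^2$, so that $\operatorname{tr}M=d$. Put $Q=\|a_1\|^2$. Conditionally on the other coordinates, $1/Q$ is decreasing in $g_{1r}^2$, so $\mathbb E[g_{1r}^2/Q]\le\mathbb E[1/Q]$. Bernoulli's inequality gives

$$1+t\lambda_j\ge(1+t\lambda_1)^{\lambda_j/\lambda_1}\qquad(t\ge0).\tag{11}$$

Therefore

$$\mathbb E\frac1Q=\int_0^\infty\prod_j(1+2t\lambda_j)^{-1/2}dt\le\int_0^\infty(1+2t\lambda_1)^{-\tau/2\lambda_1}dt=\frac1{\tau-2\lambda_1}\le\frac3\tau.$$

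With probability at least $0.99$, we get $\lambda_{\min}(M)\le M_{rr}\le300d\lambda_r/\tau$. Lemma 1 completes the proof. The total failure probability is at most $0.08$. ∎

## F. Proofs for Section 6

**Corollary 1.** The speed-up is $O(z)$, where $z=\tau/\mu$. From $\sqrt{1+z}\le F(\mu)\le eB/z$ we get $z\le(eB)^{2/3}$. By (11),

$$(1+z/r_{\rm eff})^{r_{\rm eff}/2}\le F(\mu)\le e^R,$$

so $z\le r_{\rm eff}(e^{2R/r_{\rm eff}}-1)\le e^{2R}$.

For the spectrum $(\kappa,1,\dots,1)$ with $\kappa\to\infty$, we have $\mu\to\infty$, and (2) tends to $\sqrt{1+z}=e\min\{d/r,B/z\}$. Its solution satisfies $z\asymp\min\{(d/r)^2,B^{2/3}\}$. ∎

**Proposition 1.** Let $M$ be the matrix $M_\Sigma$ for the drifted loss. The drifted columns are again $\mathcal N(0,\Lambda)$. A union bound on their last entries gives $M_{rr}\le2\lambda_r\log(20d)\operatorname{tr}\Sigma$ with probability at least $0.95$.

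Conditionally on $A$, the trace of $M$ is a sum of squares of independent, possibly noncentered, Gaussians. Their variances $w_l$ sum to $W=(1-\rho^2)\tau\operatorname{tr}\Sigma$. Hence

$$\mathbb E[e^{-t\operatorname{tr}M}\mid A]\le\prod_l(1+2tw_l)^{-1/2}\le(2tW)^{-1/2}.$$

Taking $t=1/(2\eta W)$ gives $\Pr(\operatorname{tr}M\le\eta W)\le\sqrt{e\eta}$, which is below $0.05$ for $\eta=1/1100$. Now use $K(\{\Sigma\})\ge\operatorname{tr}M/M_{rr}$ and Lemma 1. ∎

**Table 1.** Here Eq. (2) reads $\sum_j\log(1+\lambda_j/\mu)=2R$.

- *Flat spectrum.* We have $1+\mu=(1-e^{-2R/r})^{-1}\asymp r/R$ and $s(1+\mu)=r$.
- *Power law.* Comparison with an integral gives $R=O(\mu^{-1/a})$, and the first $\lfloor R\rfloor$ terms give $\mu\ge e^{-4}R^{-a}$. Thus $\mu\asymp R^{-a}$ and $s\asymp R$. It follows that $N_{\rm iso}\asymp r^a$, $N_{\rm ad}\asymp(r/R)^a$ and $N_{\rm fix}\asymp R(r/R)^a$.
- *Exponential decay.* Write $\mu=e^{-u}$. The sum is at most $u_+^2/2+O(1)$ and at least $\sum_{j\le2\sqrt R}(u-j)$, so $u=2\sqrt R+O(1)$. Since $r\ge3R$, we have $\mu/\lambda_r\gtrsim s$. The terms $\mu/\lambda_j$ form a geometric series, so $N_{\rm fix}\asymp N_{\rm ad}\asymp\mu/\lambda_r$.
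- *Spikes.* As $\kappa\to\infty$, we have $\mu\to\infty$ and $\kappa/\mu\to e^{2R/m}-1$, and eventually $s\le m+1$. Both costs are then of order $\mu$, while $N_{\rm iso}\asymp\kappa$. ∎
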